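\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\pC}{\textsf{pCuIC}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Type}[1]{\mathsf{Type}_{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Elim}{\mathsf{Elim}}
\newcommand{\Let}[3]{\mathsf{let}\ x:=#1:#2\ \mathsf{in}\ #3}
\newcommand{\sub}{\preccurlyeq}
\newcommand{\bel}{\trianglelefteq}
\newcommand{\coh}{\frown}
\newcommand{\up}{{\uparrow}}
\newcommand{\res}{{\restriction}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
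\newcommand{\ty}{\mathrm{ty}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\fun}{\mathrm{fun}}
\newcommand{\lam}{\mathrm{lam}}
\newcommand{\rul}[3]{\dfrac{#2}{#3}\,\text{\textsc{\small #1}}}

\title{Contravariance in the Predicative Calculus of Cumulative Inductive
Constructions (\pC): Products or Indices, but Not Both}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predicative calculus of cumulative inductive constructions (\pC) extends
the inclusions between universes to a subtyping relation on products and
inductive types. Two of its premises look overly cautious: the domains of
products must be equal, and the index types of an inductive family may only
grow.

In this paper we show that either restriction can be lifted, but not both.
Assuming infinitely many inaccessible cardinals, \pC{} stays consistent, even
with classical logic, choice and extensionality, if products are made
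contravariant in their domains. The same holds if, instead, index types are
not compared at all. With both changes the calculus proves falsity without
axioms, and it does so already if the comparison of index types is reversed
rather than dropped. The paradox needs impredicativity: without the sort
$\Prop$ and without axioms, the two changes are jointly consistent. The
consistency results are for typed judgemental equality, with the typing
premises of inductive types made explicit and no inductive types in $\Prop$.
\end{abstract}

\section{Introduction}
We determine how far the subtyping rules of \pC{} can be relaxed in two
directions. The calculus is due to \citet{TS}, who prove it consistent by
adapting the set-theoretic model of \citet{LW}. Subtyping is inclusion in that
model, and the rule for products accordingly asks for equal domains. The rule
for inductive types ignores the types of parameters, which is what makes
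$\mathit{list}_i\,A$ and $\mathit{list}_j\,A$ equal. It does, however, require
$\vec V\sub\vec V'$, where $\vec V$ are the index types of the subtype and
$\vec V'$ those of the supertype.

Both restrictions invite improvement. Contravariance is the expected rule for
function types. The premise on indices looks redundant, because the rule only
compares fully applied families whose indices are well typed on both sides.
It even looks backwards: an arity $\Pi\vec z:\vec V.\,s$ is a product, so
comparing arities contravariantly would ask for $\vec V'\sub\vec V$.

Contravariant products have recently been studied in predicative type theory.
\citet{JH} prove normalization and decidability for a theory with natural
numbers, products and contravariant universe subtyping. \citet{LLM} relate
subsumptive and coercive structural subtyping for a fixed list of type
formers. Both \citet{JH} and \citet{SS} point out that the set-theoretic model
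of \pC{} does not justify contravariance, and the latter recommend reading
subtyping as coercion. On the impredicative side, the coherence-space model of
\citet{Miq00} supports subtyping for a calculus without primitive inductive
families. It is also well known from models based on partial equivalence
relations that equality may become coarser in a supertype. To our knowledge,
no earlier work gives a proof-irrelevant model of \pC{} with contravariant
products, or shows that the premise on indices is what keeps this extension
consistent.

\subsection{Contributions}
We decide the consistency of all eight combinations of the following choices.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Premise on index types & $\vec V\simeq\vec V'$ & $\vec V\sub\vec V'$ &
$\vec V'\sub\vec V$ & none\\
\hline
Equal domains & consistent & consistent (\pC) & consistent & consistent\\
Contravariant domains & consistent & consistent & \textbf{inconsistent} &
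\textbf{inconsistent}\\
\hline
\end{tabular}
\end{center}
In particular, there is no greatest consistent extension of the subtyping
rules of \pC. The rules are those of Section~\ref{sec:sys}, which spells out a
few premises of the original presentation (Remark~\ref{rem:reading}).

The negative entries (Section~\ref{sec:paradox}) use no axioms, no recursive
inductive types and a single instance of contravariance. The final step is
Girard's version of the Burali-Forti paradox \citep{Coq86}, applied to pointed
graphs as in \citet{Miq01}.

The positive entries (Sections~\ref{sec:sets} and~\ref{sec:model}) are proved
under the assumption of \citet{TS}, namely ZFC with infinitely many
inaccessible cardinals. They remain true with classical logic, choice and
extensionality. We order the trace-encoded functions of \citet{Acz} as step
functions are ordered in domain theory, and we borrow a coherence relation
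from Girard's coherence spaces. A type is a set of pairwise incoherent values,
and a term has that type if its value lies \emph{above} one of them. The
interpretation of raw terms is monotone, and this takes the place of a
coherence theorem for coercions. The model also covers non-uniform parameters,
for which \citet{TS} do not prove the size bound; here we use a reachability
argument in the manner of \citet{Bar}.

Finally, without $\Prop$ and without axioms, all eight systems are consistent
(Section~\ref{sec:term}). Thus impredicativity, contravariant products and
unchecked index types are pairwise compatible and jointly contradictory.

\paragraph{Notations for the different orders:}
\begin{center}
\begin{tabular}{|c|l|}
\hline
$A\sub B$ & the subtyping judgement\\
$x\sqsubseteq y$ & the step-function order on set-theoretic values\\
$x\bel y$ & either $\sqsubseteq$ or $=$, depending on the model\\
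$M\le N$ & the structural order on untyped $\lambda$-terms\\
\hline
\end{tabular}
\end{center}

\section{\pC{} and its variants}\label{sec:sys}
The sorts are $\Prop,\Type0,\Type1,\dots$, in increasing order. A context is a
list of assumptions $x:A$, definitions $x:=t:A$ and inductive blocks $\D$.
Besides well-formedness of contexts, the judgements are $\Gamma\vdash t:A$,
$\Gamma\vdash t\simeq t':A$ and $\Gamma\vdash A\sub B$. We leave out the
ambient context $\Gamma$ in rules.

For a telescope $\vec x:\vec A$, the notation $\vec t:\vec A$ means
$t_k:A_k[\vec t_{<k}/\vec x_{<k}]$ for all $k$, and likewise for
$\vec t\simeq\vec t':\vec A$. The notation $\vec A\sub\vec A'$ means
$\vec x_{<k}:\vec A_{<k}\vdash A_k\sub A'_k$ for all $k$.

\subsection{Basic constructions}
A well-formed context may be extended by $x:A$ if $A:s$ for a sort $s$, and by
$x:=t:A$ if $t:A$. In a well-formed context, variables have their declared
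types, $\Prop:\Type i$, and $\Type i:\Type j$ for $i<j$. Furthermore:
\begin{gather*}
\rul{Prod}{A:s_1\quad x:A\vdash B:s_2}{\Pi x:A.B:s_3}\qquad
\rul{Lam}{\Pi x:A.B:s\quad x:A\vdash t:B}{\lambda x:A.t:\Pi x:A.B}\\[1ex]
\rul{App}{t:\Pi x:A.B\quad u:A}{t\,u:B[u/x]}\qquad
\rul{Let}{t:A\quad x:=t:A\vdash u:B}{(\Let tAu):B[t/x]}
\end{gather*}
Here $s_3=\Prop$ if $s_2=\Prop$, and $s_3=\max(s_1,s_2)$ otherwise.

We write $\bot$ for $\Pi X:\Prop.X$ and $a=_Ab$ for Leibniz equality,
$\Pi C:A\to\Prop.\,C\,a\to C\,b$. Negation, conjunction and existential
quantification have their usual impredicative encodings. A system is
\emph{consistent} if no type $\Pi X:s.X$ is inhabited in a context made of
blocks and definitions.

\subsection{Inductive types and their eliminators}
A block $\D=\mathsf{Ind}_n\{\Delta_I:=\Delta_C\}$ declares finitely many
inductive types $d$ in $\Delta_I$ and their constructors $c$ in $\Delta_C$:
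\[
d:\Pi\vec p:\vec P.\,\Pi\vec z:\vec V_d.\,s_d,\qquad
c:\Pi\vec p:\vec P.\,\Pi\vec x:\vec U_c.\,d\,\vec p\,\vec u_c .
\]
The $n$ variables $\vec p$ are the parameters, the $\vec z$ are the indices,
and $s_d\ne\Prop$. An argument type $U_j$ is \emph{recursive} if it has the
form $\Pi\vec y:\vec W_j.\,d_j\,\vec q_j\,\vec v_j$, with $d_j$ in the block,
parameters $\vec q_j$ and indices $\vec v_j$. The variable $x_j$ then does not
occur in the rest of the constructor type. The inductive types of the block
occur nowhere else. The parameters $\vec q_j$ need not be $\vec p$.

The rule \textsc{Ind-WF} adds $\D$ to the context under the following
premises. Each is taken in the context extended by the parameters, the
non-recursive arguments and the variables $\vec y$ that are in scope.
\begin{itemize}
\item[(W1)] Each entry of each telescope $\vec P,\vec V_d$ has a sort.
\item[(W2)] For a constructor of $d$, each non-recursive $U_j$ and each entry
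of each $\vec W_j$ has type $s_d$, and $s_{d_j}$ is at most $s_d$.
\item[(W3)] $\vec q_j,\vec v_j:\vec P,\vec V_{d_j}$ and $\vec u_c:\vec V_d$.
\end{itemize}
The terms $\D.d$ and $\D.c$ then have their declared types, with $\D.d'$ in
place of each $d'$. No rule removes a block from the context. Hence every
variable that a rule binds or substitutes is \emph{local}, by which we mean
that it is not free in any block of the context.

Given motives $\vec Q$, the \emph{case type} $\xi_c$ is obtained from the type
of $\D.c$ in two steps. The conclusion is replaced by
$Q_d\,\vec p\,\vec u_c\,(\D.c\,\vec p\,\vec x)$, and an argument of type
$\Pi\vec y:\vec W_j.\,Q_{d_j}\,\vec q_j\,\vec v_j\,(x_j\,\vec y)$ is inserted
after each recursive $x_j$.
\[
\rul{Ind-Elim}
{\begin{gathered}
Q_{d'}:\Pi\vec p:\vec P.\,\Pi\vec z:\vec V_{d'}.\,\D.d'\,\vec p\,\vec z\to s
\ \text{ for all }d'\qquad f_c:\xi_c\ \text{ for all }c\\
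\vec a,\vec m:\vec P,\vec V_d\qquad t:\D.d\,\vec a\,\vec m
\end{gathered}}
{\Elim(t;\D.d;\vec a;\vec Q)\{\vec f\}:Q_d\,\vec a\,\vec m\,t}
\]
The \emph{shape} of a block consists of its names, the lengths of all its
telescopes, the inductive type of each constructor, and the positions and
targets $d_j$ of the recursive arguments.

\subsection{Judgemental equality}
Judgemental equality is an equivalence relation at each type. Each of
\textsc{Prod}, \textsc{Lam}, \textsc{App}, \textsc{Let} and \textsc{Ind-Elim}
has a congruence rule. In it the typing premises for subterms become
equations, and contexts and types are those of the left-hand side. A
definition $x:=t:A$ gives $x\simeq t:A$ (\textsc{Delta}). The premises of
\textsc{Let} give $(\Let tAu)\simeq u[t/x]:B[t/x]$ (\textsc{Zeta}). We also
have
\[
\rul{Beta}{x:A\vdash t:B\quad x:A\vdash B:s\quad u:A}
{(\lambda x:A.t)\,u\simeq t[u/x]:B[u/x]}\qquad
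\rul{Eta}{t:\Pi x:A.B}{t\simeq\lambda x:A.t\,x:\Pi x:A.B}.
\]
Suppose that the premises of \textsc{Ind-Elim} hold for a fully applied
constructor $t\equiv\D'.c\,\vec a\,\vec b$, where $\D'$ is $\D$ or
$\D'\sub\D$ as defined below. The rule \textsc{Iota} equates the elimination,
at its type, with $f_c\,\vec a\,\vec b^*$. Here $\vec b^*$ is $\vec b$ with
\[
\bigl(\lambda\vec y:\vec W_j.\,
\Elim(x_j\,\vec y;\D.d_j;\vec q_j;\vec Q)\{\vec f\}\bigr)
[\vec a,\vec b/\vec p,\vec x]
\]
inserted after each recursive argument $b_j$.

\subsection{Cumulativity}
Subtyping contains the order on sorts and judgemental equality of types. It is
closed under transitivity and weakening. If $A\sub B$, then typings and
equations at $A$ also hold at $B$ (\textsc{Cum}). There are two rules for
products, of which \pC{} has only the first:
\[
\rul{Cum-Prod}{A\simeq A':s\quad x:A\vdash B\sub B'}
{\Pi x:A.B\sub\Pi x:A'.B'}
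\]
\[
\rul{Contra-Prod}{A'\sub A\quad x:A\vdash B:s\quad x:A'\vdash B\sub B'}
{\Pi x:A.B\sub\Pi x:A'.B'}
\]

Let $\D$ and $\D'$ be blocks of the context with the same shape, and mark the
components of $\D'$ with primes. The rule \textsc{Ind-leq} derives
$\D\sub\D'$ from the following premises, for all $d$ and all constructors $c$
of $d$:
\begin{align}
\vec p:\vec P&\vdash\vec V_d\sub\vec V'_d,\tag{L1}\\
\Delta_I,\ \vec p:\vec P&\vdash\vec U_c\sub\vec U'_c,\tag{L2}\\
\Delta_I,\ \vec p:\vec P,\ \vec x:\vec U_c&\vdash
\vec u_c\simeq\vec u'_c:\vec V'_d.\tag{L3}
\end{align}
In the remaining rules, too, the blocks have the same shape. Inductive types
and constructors are fully applied.
\begin{gather*}
\rul{C-Ind}{\D\sub\D'\quad\vec a:\vec P,\vec V_d\quad\vec a:\vec P',\vec V'_d}
{\D.d\,\vec a\sub\D'.d\,\vec a}\\[1ex]
\rul{Ind-Eq}{\D.d\,\vec a\sub\D'.d\,\vec a\quad\D'.d\,\vec a\sub\D.d\,\vec a
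\quad\D.d\,\vec a:s\quad\D'.d\,\vec a:s}
{\D.d\,\vec a\simeq\D'.d\,\vec a:s}\\[1ex]
\rul{Constr-Eq}{\D.d\,\vec a\sub\D'.d\,\vec a\quad\D.c\,\vec m:\D.d\,\vec a
\quad\D'.c\,\vec m:\D'.d\,\vec a}
{\D.c\,\vec m\simeq\D'.c\,\vec m:\D'.d\,\vec a}
\end{gather*}

\begin{definition}[The eight systems]
Let $\pi\in\{{=},{-}\}$ and $\iota\in\{{=},{+},{-},{*}\}$. The system
$\pC(\pi,\iota)$ has the rule \textsc{Contra-Prod} exactly when $\pi$ is $-$.
Its premise \textup{(L1)} is the judgemental equality of $\vec V_d$ and
$\vec V'_d$ if $\iota$ is $=$. It is as displayed if $\iota$ is $+$, reversed
if $\iota$ is $-$, and absent if $\iota$ is $*$.
\end{definition}

\begin{remark}\label{rem:reading}
The system $\pC({=},{+})$ is that of \citet{TS}, read as follows. The premises
of \textsc{Ind-WF} are given component by component. In \textsc{C-Ind} and in
the rules for eliminators, the arguments of the inductive type are typed
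explicitly. In \textsc{Iota}, the constructor and the eliminator carry the
same parameters. Compared blocks have the same shape, and \textup{(L2)} and
\textup{(L3)} declare the variables $\Delta_I$ that they mention. Our
\textup{(L3)} compares only indices, so that parameter types play no role. The
consistency theorems refer to this reading. The paradox does not depend on it.
\end{remark}

\section{Inconsistency of contravariance for both products and indices}
\label{sec:paradox}
We show that reversing or dropping (L1) makes every subtyping provably
injective, whereas \textsc{Contra-Prod} yields a subtyping that is provably
not injective.

\begin{lemma}\label{lem:reflect}
Let $\iota$ be $-$ or $*$, and let $A,B:\Type k$ with $A\sub B$. After two
blocks are added to the context, $\pC(\pi,\iota)$ proves
$\Pi a,b:A.\ a=_Bb\to a=_Ab$.
\end{lemma}
\begin{proof}
For $C\in\{A,B\}$ let
\[
\mathcal E_C=\mathsf{Ind}_1\{\mathit{eq}:\Pi p:A.\,C\to\Type k\ :=\
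\mathit{refl}:\Pi p:A.\,\mathit{eq}\,p\,p\}.
\]
The two blocks differ only in the type of the index. We have
$\mathcal E_B\sub\mathcal E_A$: the reversed premise (L1) is $A\sub B$, there
is nothing to check in (L2), and (L3) is $p\simeq p:A$. So for $a,b:A$ the
rule \textsc{C-Ind} gives
\begin{equation}\label{eq:eqsub}
\mathcal E_B.\mathit{eq}\,a\,b\sub\mathcal E_A.\mathit{eq}\,a\,b.
\end{equation}
The eliminator of $\mathcal E_A$, with motive
$\lambda p\,z\,\_.\ p=_Az$, therefore yields a term
$g:\mathcal E_B.\mathit{eq}\,a\,b\to a=_Ab$.

Now assume $a=_Bb$. The predicate
$\lambda z:B.\ (\mathcal E_B.\mathit{eq}\,a\,z\to a=_Ab)\to a=_Ab$ holds of
$a$, by $\mathit{refl}$. Hence it holds of $b$, and we apply this to $g$.
\end{proof}

Fix sorts $s:s'$, for instance $\Prop:\Type0$, and put
\[
S=\Pi X:s'.\,(X\to X\to\Prop)\to X\to\Prop,\qquad
T=\Pi X:s.\,(X\to X\to\Prop)\to X\to\Prop .
\]
Then $T:s'$, and \textsc{Contra-Prod} gives $S\sub T$. Let $O:s'$ be the
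inductive type with constructors $\mathit{top}:O$ and $\mathit{in}:T\to O$.

\begin{lemma}\label{lem:noninj}
For every $\iota$, in the context that declares $O$, the system
$\pC({-},\iota)$ proves
\[
\neg\,\bigl(\Pi\Phi,\Psi:S.\ \Phi=_T\Psi\to\Phi=_S\Psi\bigr).
\]
\end{lemma}
\begin{proof}
We reason inside the system and assume the statement under the negation. A
\emph{graph} $G$ is a sequence of terms $X:s'$, $R:X\to X\to\Prop$ and $x:X$.
Thus $S$ is the type of predicates on graphs. By impredicativity we may define
\[
\code G=\lambda Y\,Q\,y.\ \Pi\Phi:S.\ \Phi\,G\to\Phi\,Y\,Q\,y .
\]
This term has type $S$, and hence also type $T$. If $\code G=_T\code H$, the
assumption gives $\code G=_S\code H$. Since $\code H\,H$ holds, so does
$\code G\,H$. That is,
\begin{equation}\label{eq:indisc}
\code G=_T\code H\ \to\ \Pi\Phi:S.\ \Phi\,G\to\Phi\,H .
\end{equation}

Define a relation on $T$ by
\[
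t'\prec t\ :=\ \exists X:s'.\,\exists R,x',x.\ R\,x'\,x\ \wedge\
t'=_T\code{X,R,x'}\ \wedge\ t=_T\code{X,R,x}.
\]
We claim that
\begin{equation}\label{eq:pred}
t'\prec\code{X,R,x}\ \leftrightarrow\
\exists x'.\ R\,x'\,x\wedge t'=_T\code{X,R,x'}.
\end{equation}
From right to left this is the definition. For the converse, regard the
right-hand side, with $t'$ fixed, as a predicate $\Phi:S$ of $(X,R,x)$. The
left-hand side provides a graph $G$ with $\Phi\,G$ and
$\code G=_T\code{X,R,x}$, so \eqref{eq:indisc} applies.

Call a predicate \emph{progressive} for a relation if it holds of an element
whenever it holds of all its predecessors. An element is \emph{accessible} if
it satisfies every progressive predicate. Accessibility is a proposition and
is itself progressive. By \eqref{eq:pred}, the predicate ``$\code{X,R,x}$ is
$\prec$-accessible'' of $x$ is progressive for $R$. Hence
\begin{equation}\label{eq:acc}
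\text{if $x$ is $R$-accessible, then $\code{X,R,x}$ is $\prec$-accessible.}
\end{equation}

Define $<$ on $O$ by case analysis. Let $\mathit{in}\,t'<\mathit{in}\,t$ be
$t'\prec t$, let $\mathit{in}\,t<\mathit{top}$ say that $t$ is
$\prec$-accessible, and let $\mathit{top}<o$ be $\bot$. By induction,
$\mathit{in}\,t$ is accessible whenever $t$ is. So $\mathit{top}$ is
accessible.

Since $O:s'$, we can define $h:O\to O$ by $h\,o=\mathit{in}\,\code{O,{<},o}$.
By \eqref{eq:acc} we have $h\,\mathit{top}<\mathit{top}$. By \eqref{eq:pred},
$o'<o$ implies $h\,o'<h\,o$. The predicate $\neg(h\,o<o)$ is therefore
progressive: if $h\,o<o$, then $h\,(h\,o)<h\,o$, so the predicate fails at the
predecessor $h\,o$. It follows that it holds of $\mathit{top}$, a
contradiction.
\end{proof}

\begin{theorem}[Inconsistency]\label{thm:incons}
In $\pC({-},{-})$ and in $\pC({-},{*})$, the type $\bot$ is inhabited in a
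context consisting of three non-recursive inductive blocks.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reflect} to $S\sub T$, and then Lemma~\ref{lem:noninj}.
\end{proof}

\begin{remark}
The index types of these blocks lie in the sorts of the blocks, so a size
restriction on indices does not prevent the paradox. Lemma~\ref{lem:noninj}
also shows that no encoding of functions makes \textsc{Contra-Prod} sound in a
model that reads subtyping as inclusion, Leibniz equality as identity, and
products in $\Prop$ as universal quantification.
\end{remark}

\section{Set-theoretic background}\label{sec:sets}
In this section and the next we work in ZFC with uncountable strongly
inaccessible cardinals $\kappa_0<\kappa_1<\cdots$. We write $\mathbf V_\alpha$
for the levels of the von Neumann hierarchy.

\subsection{Values and their order}
\emph{Trees} are generated by three operations: $\ty(A)$ for a set $A$ of
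trees, $\con(c;\vec x)$ for a constructor name $c$ and a finite sequence
$\vec x$ of trees, and $\fun(F)$ for a function $F$ from a set of trees to
trees. They are coded as tagged tuples, so the constituents of a tree have
smaller rank. We write $\bullet$ for $\fun(\emptyset)$.

\begin{definition}[Coherence and order]
The relations $\coh$ and $\sqsubseteq$ are defined by recursion on rank. They
hold in exactly the following cases.
\begin{itemize}
\item $\bullet\coh x$, $x\coh\bullet$ and $\bullet\sqsubseteq x$, for all $x$.
\item $\ty(A)\coh\ty(A)$ and $\ty(A)\sqsubseteq\ty(A)$.
\item Either relation holds between $\con(c;\vec x)$ and $\con(c;\vec y)$ if
it holds componentwise between $\vec x$ and $\vec y$.
\item $\fun(F)\coh\fun(G)$ if $F(a)\coh G(b)$ for all
$a\in\operatorname{dom}F$ and $b\in\operatorname{dom}G$ with $a\coh b$.
\item $\fun(F)\sqsubseteq\fun(G)$ if for each $a\in\operatorname{dom}F$ there
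is $b\in\operatorname{dom}G$ with $b\sqsubseteq a$ and $F(a)\sqsubseteq G(b)$.
\end{itemize}
A set is \emph{separated} if no two distinct elements are coherent. A
\emph{value} is a tree in which, hereditarily, every $\ty(A)$ has $A$
separated, and every $\fun(F)$ has a separated domain and does not take the
value $\bullet$. A \emph{semantic type} is a separated set of values.
\end{definition}

\begin{lemma}\label{lem:order}
The relation $\sqsubseteq$ is a partial order on values, in which $\bullet$ is
least and every $\ty(A)$ is maximal. A value lies above at most one element of
a semantic type.
\end{lemma}
\begin{proof}
All inductions are on the largest rank involved, and only the case of
functions needs attention. Note that $x\sqsubseteq\bullet$ forces $x=\bullet$.
Reflexivity and transitivity follow directly. Every value is coherent with
itself, because the domains of its functions are separated.

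Next we show that $x\sqsubseteq x'$, $y\sqsubseteq y'$ and $x'\coh y'$ imply
$x\coh y$. If $x$ or $y$ is $\bullet$, this is trivial. Otherwise all four
values are of the same kind. Suppose they are given by functions $F,F',G,G'$,
and let $a\in\operatorname{dom}F$ and $b\in\operatorname{dom}G$ be coherent.
Choose $a'\sqsubseteq a$ and $b'\sqsubseteq b$ with $F(a)\sqsubseteq F'(a')$
and $G(b)\sqsubseteq G'(b')$. By induction $a'\coh b'$. Hence
$F'(a')\coh G'(b')$, and by induction again $F(a)\coh G(b)$.

Taking $x'=y'$, we see that two values with a common upper bound are coherent.
This proves the last assertion.

For antisymmetry, let $\fun(F)\sqsubseteq\fun(G)\sqsubseteq\fun(F)$ and
$a\in\operatorname{dom}F$. There are $a'\sqsubseteq b\sqsubseteq a$ with
$F(a)\sqsubseteq G(b)\sqsubseteq F(a')$. Since $\operatorname{dom}F$ is
separated, $a'=a$. By induction $b=a$ and $G(a)=F(a)$. So $F\subseteq G$, and
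by symmetry $F=G$.
\end{proof}

\subsection{Ordered trace encoding}
From now on $\bel$ stands for either $\sqsubseteq$ (the \emph{ordered model})
or equality (the \emph{discrete model}). The words ``above'', ``below'' and
``monotone'' refer to $\bel$. For a semantic type $A$, let $\up A$ be the
class of values that lie above an element of $A$. For $x\in\up A$, let
$x\res A$ be that unique element. Tuples are compared componentwise, and we
use the same notation for separated sets of tuples.

\begin{definition}
For semantic types $A$ and $B(a)$ $(a\in A)$, and a function $g$ from $A$ to
values, put
\begin{align*}
\lam(A,g)&=\fun\bigl(\{(a,g(a))\mid a\in A,\ g(a)\ne\bullet\}\bigr),\\
\Pi(A,B)&=\{\lam(A,g)\mid g(a)\in B(a)\text{ for all }a\in A\},\\
f\cdot x&=\begin{cases}
F(x\res\operatorname{dom}F)&\text{if }f=\fun(F)\text{ and }
x\in\up\operatorname{dom}F,\\
\bullet&\text{otherwise.}\end{cases}
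\end{align*}
\end{definition}

\begin{lemma}\label{lem:fun}
\begin{enumerate}
\item $\lam(A,g)\cdot x$ is $g(x\res A)$ if $x\in\up A$, and $\bullet$
otherwise.
\item Application is monotone in both arguments, and $\lam(A,g)$ is monotone
in $g$.
\item $\Pi(A,B)$ is a semantic type. It is a subset of $\{\bullet\}$ if every
$B(a)$ is.
\item In the ordered model, if $g(a)\sqsubseteq f\cdot a$ for all $a\in A$,
then $\lam(A,g)\sqsubseteq f$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) holds because $x$ is above at most one element of $A$.

(4) If $g(a)\ne\bullet$, then $f\cdot a\ne\bullet$. So $f=\fun(G)$ and
$f\cdot a=G(b)$ for some $b\sqsubseteq a$, as the definition of $\sqsubseteq$
requires.

(2) Only the ordered model needs an argument. Monotonicity of $\lam$ follows
from (1) and (4). Let $f\sqsubseteq f'$ and $x\sqsubseteq x'$, and suppose
$f\cdot x\neq\bullet$. Then $f=\fun(F)$, $f'=\fun(G)$, and $f\cdot x=F(a)$
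with $a\sqsubseteq x$. Some $b\sqsubseteq a$ has $F(a)\sqsubseteq G(b)$, and
$G(b)=f'\cdot x'$ because $b\sqsubseteq x'$.

(3) Let $\lam(A,g)$ and $\lam(A,g')$ be coherent elements of $\Pi(A,B)$, and
let $a\in A$. Either one of $g(a),g'(a)$ is $\bullet$, or $a$ lies in both
domains. In both cases $g(a)\coh g'(a)$, so $g(a)=g'(a)$. The second assertion
is immediate.
\end{proof}

\section{Set-theoretic models and consistency of the other six systems}
\label{sec:model}
We show that the ordered model is sound for $\pC({-},{+})$ and that the
discrete model is sound for $\pC({=},{*})$. The discrete model is a variant of
the model of \citet{TS}. Put
\[
\U_{\Prop}=\{\ty(\emptyset),\ty(\{\bullet\})\},\qquad
\U_{\Type i}=\{\ty(A)\mid A\in\mathbf V_{\kappa_i}\text{ is a semantic type}\}.
\]
These are semantic types, and $\up\U_s=\U_s$.

An environment $\gamma$ assigns values to variables. Every raw term $t$ will
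have a value $\sem t_\gamma$. We say that $A$ \emph{denotes a type} at
$\gamma$ if $\sem A_\gamma=\ty(X)$ for some $X$, and we then write
$|A|_\gamma=X$. Otherwise we put $|A|_\gamma=\emptyset$.

\begin{definition}[The models]
By recursion on the number of blocks in scope, and then on the term, let
\begin{gather*}
\sem x_\gamma=\gamma(x),\qquad\sem s_\gamma=\ty(\U_s),\qquad
\sem{t\,u}_\gamma=\sem t_\gamma\cdot\sem u_\gamma,\\
\sem{\lambda x:A.t}_\gamma=\lam(|A|_\gamma,\,a\mapsto\sem t_{\gamma,a}),\qquad
\sem{\Let tAu}_\gamma=\sem u_{\gamma,\sem t_\gamma}.
\end{gather*}
If $A$ denotes a type at $\gamma$, and $B$ does so at $(\gamma,a)$ for all
$a\in|A|_\gamma$, let
\[
\sem{\Pi x:A.B}_\gamma=\ty\bigl(\Pi(|A|_\gamma,\,a\mapsto|B|_{\gamma,a})\bigr).
\]
Otherwise let this value be $\bullet$. The clauses for blocks follow in
Sections~\ref{sec:ind} and~\ref{sec:elim}.
\end{definition}

For a telescope, $|\vec A|_\gamma$ is the set of tuples $\vec a$ with
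$a_k\in|A_k|_{\gamma,\vec a_{<k}}$ for all $k$. It is separated, as one sees
by comparing two coherent tuples from left to right. We write
$\lam(|\vec A|_\gamma,g)$ for the curried abstraction, to which
Lemma~\ref{lem:fun}(1) extends. A fixed $\gamma$ is often omitted from
subscripts.

\subsection{Modeling inductive types}\label{sec:ind}
A block $\D$ is \emph{sound at} $\gamma$ if the following hold whenever the
variables in scope are given elements of their types.
\begin{itemize}
\item[(S1)] The entries of $\vec P,\vec V_d$ denote types.
\item[(S2)] For a constructor of $d$, the values of the non-recursive $U_j$
and of the entries of the $\vec W_j$ lie in $\U_{s_d}$, and $s_{d_j}$ is at
most $s_d$.
\item[(S3)] $\sem{\vec q_j,\vec v_j}\in\up|\vec P,\vec V_{d_j}|$ and
$\sem{\vec u_c}\in\up|\vec V_d|_{\vec p}$.
\end{itemize}
If $\D$ is not sound at $\gamma$, its types, constructors and eliminations all
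have the value $\bullet$. Assume now that it is sound.

A \emph{family} $Y$ assigns a semantic type $Y_d(\vec a)$ to each $d$ and each
$\vec a\in|\vec P,\vec V_d|$. Let $\delta_Y$ give each variable $d$ the value
$\lam(|\vec P,\vec V_d|,\,\vec a\mapsto\ty(Y_d(\vec a)))$. Define
\[
\mathcal F(Y)_d(\vec p,\vec z)=\bigl\{\con(c;\vec x)\bigm|
c\text{ constructs }d,\ \ \vec x\in|\vec U_c|_{\delta_Y,\vec p},\ \
\vec z\bel\sem{\vec u_c}_{\vec p,\vec x}\bigr\}.
\]
This is again a family, because telescopes give separated sets. By (S2) and
(S3), a recursive $U_j$ denotes an iterated product of sets $Y_{d_j}(\vec b)$,
where neither the domains nor the tuples $\vec b$ depend on $Y$. So
$\mathcal F$ preserves inclusions. An increasing union of separated sets is
separated. We may therefore iterate $\mathcal F$ transfinitely from the empty
family, obtaining families $X^\alpha$.

\begin{lemma}\label{lem:small}
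The iteration reaches a fixpoint $X$, which is contained in every family $Y$
with $\mathcal F(Y)\subseteq Y$. Moreover $\ty(X_d(\vec a))\in\U_{s_d}$.
\end{lemma}
\begin{proof}
Say that $(d,\vec p)$ \emph{calls} the pairs
$(d_j,\sem{\vec q_j}_{\vec p,\vec x,\vec y}\res|\vec P|)$. Here $j$ is a
recursive position of a constructor of $d$, the tuple $\vec x$ ranges over the
preceding non-recursive arguments, and $\vec y\in|\vec W_j|_{\vec p,\vec x}$.

Fix $(d,\vec p)$ with $s_d=\Type i$. Let $R$ be the set of pairs reachable
from it by finitely many calls, including itself. By (S2), each pair in $R$
calls fewer than $\kappa_i$ pairs. So $R$ has fewer than $\kappa_i$ elements.
Hence there is an infinite $\beta<\kappa_i$ such that $\mathbf V_\beta$
contains all the types of (S2) that arise at pairs in $R$. Let $\mu<\kappa_i$
be a regular cardinal greater than the size of $\mathbf V_\beta$.

The sets $X^\alpha_{d'}(\vec p',\vec z)$ with $(d',\vec p')\in R$ depend only
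on earlier sets of the same kind. Each new element uses fewer than $\mu$
earlier elements, so these sets are constant from $\alpha=\mu$ on. By
induction on $\alpha$, they are subsets of
$\mathbf V_{\beta+\omega\cdot\alpha}$. Their final values thus lie in
$\mathbf V_{\kappa_i}$. As $(d,\vec p)$ was arbitrary, the whole iteration
becomes constant. Leastness follows by induction on $\alpha$.
\end{proof}

We put $\sem{\D.d}=\delta_X(d)$ and
$\sem{\D.c}=\lam(|\vec P,\vec U_c|_{\delta_X},\,
(\vec p,\vec x)\mapsto\con(c;\vec x))$. By Lemma~\ref{lem:fun}(1), a fully
applied constructor satisfies
\begin{equation}\label{eq:con}
\sem{\D.c\,\vec a\,\vec b}=\bullet\quad\text{or}\quad
\sem{\D.c\,\vec a\,\vec b}\bel\con(c;\sem{\vec b}).
\end{equation}
The first case is excluded if the value lies above an element of an inductive
type.

\subsection{Modeling eliminators}\label{sec:elim}
Given values $\vec\varphi$, one for each constructor of $\D$, we define
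$E_{\vec\varphi}(\vec p,w)$ for arbitrary values $\vec p$ and $w$. It is
$\bullet$ unless $w=\con(c;\vec x)$ for a constructor $c$ of $\D$ and a tuple
$\vec x$ of the right length. In that case it is
$\varphi_c\cdot\vec p\cdot\vec x^*$, where $\vec x^*$ is $\vec x$ with
\[
h_j=\lam\bigl(|\vec W_j|_{\vec p,\vec x},\ \vec y\mapsto
E_{\vec\varphi}(\sem{\vec q_j}_{\vec p,\vec x,\vec y},\,x_j\cdot\vec y)\bigr)
\]
inserted after each recursive $x_j$. The recursion is well founded, since
$x_j\cdot\vec y$ is $\bullet$ or has smaller rank than $w$. We put
\[
\sem{\Elim(t;\D.d;\vec a;\vec Q)\{\vec f\}}=E_{\sem{\vec f}}(\sem{\vec a},\sem t).
\]

\subsection{Proof of soundness}
Write $\gamma\bel\gamma'$ if this holds at every variable and the two
environments differ only at local variables.

\begin{lemma}[Substitutivity and monotonicity]\label{lem:mono}
The value of a term does not depend on local variables that are not free in
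it. For local $x$ we have $\sem{t[u/x]}_\gamma=\sem t_{\gamma,\sem u_\gamma}$.
If $\gamma\bel\gamma'$, then $\sem t_\gamma\bel\sem t_{\gamma'}$. The
operation $E$ is monotone in all its arguments.
\end{lemma}
\begin{proof}
The first two assertions follow by induction on $t$, since each clause uses
subterms only through their values and blocks contain no local variables.

Monotonicity is trivial in the discrete model. In the ordered model we follow
the recursion that defines $\sem t$. Applications use Lemma~\ref{lem:fun}(2),
and local definitions use the induction hypothesis twice. The values of $\D.d$
and $\D.c$ do not change. If the domain of an abstraction does not denote a
type at $\gamma$, the value is $\bullet$, which is least. Otherwise the domain
denotes the same type at $\gamma'$, because types are maximal, and
Lemma~\ref{lem:fun}(2) applies. For the same reason, a product either has the
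value $\bullet$ at $\gamma$ or keeps its value at $\gamma'$. Finally, $E$ is
monotone by induction on the rank of $w$, with $h_j$ treated as an
abstraction. This uses the induction hypothesis for $\vec W_j$ and $\vec q_j$,
which mention only earlier blocks.
\end{proof}

Since types are maximal, we obtain the following facts.
\begin{itemize}
\item[(K)] If $A$ denotes a type at $\gamma$, it denotes the same type at
every environment above $\gamma$. Hence, if $A$ denotes types at two
environments with a common upper bound, these types are equal.
\item[(A)] If $f\in\up|\Pi x:A.B|_\gamma$ and $a\in\up|A|_\gamma$, then
$f\cdot a\in\up|B|_{\gamma,a}$.
\end{itemize}
For (A), let $f$ be above $\lam(|A|,g)\in|\Pi x:A.B|$. Then $f\cdot a$ is
above $g(a\res|A|)$, which lies in $|B|_{\gamma,a}$ by (K).

\begin{definition}[Validity]
The judgement $t\simeq t':A$ \emph{holds at} $\gamma$ if some element of
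$|A|_\gamma$ lies below both $\sem t_\gamma$ and $\sem{t'}_\gamma$. The
judgement $t:A$ holds if $t\simeq t:A$ does. The judgement $A\sub B$ holds if
$A$ and $B$ denote types and $|A|_\gamma\subseteq\up|B|_\gamma$.

We write $\gamma\in\sem\Gamma$ if every block of $\Gamma$ is sound at
$\gamma$, every variable $x$ declared with type $A$ has
$\gamma(x)\in|A|_\gamma$, and every definition $x:=t:A$ also has
$\gamma(x)\bel\sem t_\gamma$.
\end{definition}

Suppose that $\vec a:\vec P,\vec V_d$ holds and that (S1) is satisfied.
Applying (K) from left to right gives $\sem{\vec a}\in\up|\vec P,\vec V_d|$.
In the same way, the two sides of an equation between such sequences lie above
the same tuple.

\begin{lemma}\label{lem:elim}
Let $\D$ be sound at $\gamma$, let the premises of \textsc{Ind-Elim} for
$\vec Q$ hold at $\gamma$, and let $\varphi_c\in\up|\xi_c|$ for all $c$. For
$(\vec p,\vec z)\in|\vec P,\vec V_d|$ and $w\in X_d(\vec p,\vec z)$, we have
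$\sem{Q_d}\cdot\vec p\cdot\vec z\cdot w=\ty(Z)$ for some $Z$ with
$E_{\vec\varphi}(\vec p,w)\in\up Z$.
\end{lemma}
\begin{proof}
The type $Z$ exists by (A). Let $Y$ be the subfamily of $X$ consisting of the
elements for which the conclusion holds. By Lemma~\ref{lem:small} it suffices
to show $\mathcal F(Y)\subseteq Y$.

Let $w=\con(c;\vec x)\in\mathcal F(Y)_d(\vec p,\vec z)$. For a recursive
position $j$ and $\vec y\in|\vec W_j|$, we have
$x_j\cdot\vec y\in Y_{d_j}(\vec b)$ for some
$\vec b\bel\sem{\vec q_j,\vec v_j}$. By monotonicity and the maximality of
types, $E_{\vec\varphi}(\sem{\vec q_j},x_j\cdot\vec y)$ lies in
$\up|Q_{d_j}\,\vec q_j\,\vec v_j\,(x_j\,\vec y)|$. So $h_j$ lies above an
element of the type of the argument inserted after $x_j$ in $\xi_c$. Repeated
use of (A) now gives
$E_{\vec\varphi}(\vec p,w)\in
\up|Q_d\,\vec p\,\vec u_c\,(\D.c\,\vec p\,\vec x)|$. Since
$\vec z\bel\sem{\vec u_c}$, this is $\up Z$.
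\end{proof}

\begin{lemma}\label{lem:cind}
Let $\D$ and $\D'$ be sound at $\gamma$. Suppose that \textup{(L2)} and
\textup{(L3)} hold at all extensions of $\gamma$ to their contexts. In the
ordered model, suppose the same of \textup{(L1)}. Then, for every $\vec a$ in
both $\up|\vec P,\vec V_d|$ and $\up|\vec P',\vec V'_d|$,
\[
X_d(\vec a\res|\vec P,\vec V_d|)\subseteq
\up X'_d(\vec a\res|\vec P',\vec V'_d|).
\]
\end{lemma}
\begin{proof}
Call such a tuple $\vec a$ \emph{common}. For $\vec a^0\in|\vec P,\vec V_d|$,
let $Y_d(\vec a^0)$ consist of those $w\in X_d(\vec a^0)$ that lie in
$\up X'_d(\vec a\res|\vec P',\vec V'_d|)$ for every common $\vec a$ above
$\vec a^0$. It suffices to show $\mathcal F(Y)\subseteq Y$. Since
$Y\subseteq X$, Lemma~\ref{lem:small} shows that $\delta_Y$ extends $\gamma$
to $\Delta_I$.

Let $\con(c;\vec x)\in\mathcal F(Y)_d(\vec p^0,\vec z^0)$. It belongs to
$X_d(\vec p^0,\vec z^0)$. Let $(\vec p,\vec z)$ be a common tuple above
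$(\vec p^0,\vec z^0)$, and let $(\vec p',\vec z')$ be its restriction to
$|\vec P',\vec V'_d|$. We must find $\vec x'\bel\vec x$ with
\[
\vec x'\in|\vec U'_c|_{\delta_{X'},\vec p'}\qquad\text{and}\qquad
\vec z'\bel\sem{\vec u'_c}_{\vec p',\vec x'} .
\]

\emph{The arguments.} Suppose that $\vec x'_{<j}$ has been found. The
environments $\rho^0=(\vec p^0,\vec x_{<j})$ and
$\rho'=(\vec p',\vec x'_{<j})$ have the common upper bound
$\rho=(\vec p,\vec x_{<j})$. By (L2), $x_j\in\up|U'_j|_{\delta_Y,\rho^0}$.

If $j$ is non-recursive, then $U'_j$ denotes the same type at $\rho^0$ and at
$\rho'$, by (K) and (S2) for $\D'$. Let $x'_j$ be the restriction of $x_j$ to
this type.

If $j$ is recursive, the same reasoning shows that $\vec W'_j$ gives the same
telescope at $\rho^0$ and at $\rho'$. The value $x_j$ lies above some
$\lam(|\vec W'_j|,g)$ such that, for each $\vec y$,
\[
g(\vec y)\in Y_{d_j}(\vec b^0)\quad\text{with}\quad
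\vec b^0\bel\sem{\vec q'_j,\vec v'_j}_{\rho^0,\vec y}.
\]
By (S3) for $\D'$, some $\vec b'\in|\vec P',\vec V'_{d_j}|$ lies below
$\sem{\vec q'_j,\vec v'_j}_{\rho',\vec y}$. The tuple
$\sem{\vec q'_j,\vec v'_j}_{\rho,\vec y}$ is above both $\vec b^0$ and
$\vec b'$, so it is common. By the definition of $Y$, we get
$g(\vec y)\in\up X'_{d_j}(\vec b')$. Put
$x'_j=\lam(|\vec W'_j|,\,\vec y\mapsto g(\vec y)\res X'_{d_j}(\vec b'))$.

\emph{The indices.} Let $\vec e=\sem{\vec u_c}_{\vec p^0,\vec x}$ and
$\vec e'=\sem{\vec u'_c}_{\vec p^0,\vec x}$. We know that
$\vec z^0\bel\vec e$. In the discrete model, $\vec p'=\vec p^0$,
$\vec x'=\vec x$ and $\vec z'=\vec z^0=\vec e$. Since (L3) says that
$\vec e=\vec e'$, we are done.

In the ordered model, let $Z_k=|V'_k|_{\vec p',\vec z'_{<k}}$, so that
$z'_k\in Z_k$. By (L1), $z^0_k\in\up|V'_k|_{\vec p^0,\vec z^0_{<k}}$. This
type is $Z_k$ by (K), with upper bound $(\vec p,\vec z_{<k})$. Both $z'_k$ and
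$z^0_k\res Z_k$ lie below $z_k$, so they are equal. Thus
$\vec z'\sqsubseteq\vec z^0\sqsubseteq\vec e$.

By (L3), $e_k$ and $e'_k$ lie above the same element of
$|V'_k|_{\vec p^0,\vec e_{<k}}$. This type is $Z_k$ by (K), with upper bound
$(\vec p,\vec e_{<k})$. So the element is $z'_k$, and
$\vec z'\sqsubseteq\vec e'$.

Finally, by (S3) for $\D'$, some $\vec z''\in|\vec V'_d|_{\vec p'}$ lies below
$\sem{\vec u'_c}_{\vec p',\vec x'}$. Both $\vec z'$ and $\vec z''$ lie below
$\sem{\vec u'_c}_{\vec p,\vec x}$, so they are equal.
\end{proof}

\begin{theorem}[Soundness of the models]\label{thm:sound}
Consider $\pC({-},{+})$ with the ordered model, or $\pC({=},{*})$ with the
discrete model. Every typing, equality and subtyping judgement derivable in
$\Gamma$ holds at every $\gamma\in\sem\Gamma$. If $\Gamma,\D$ is well formed,
then $\D$ is sound at every $\gamma\in\sem\Gamma$.
\end{theorem}
\begin{proof}
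We use induction on derivations. A typing rule is the diagonal case of its
congruence rule, so we treat the two together.
\begin{itemize}
\item Variables, \textsc{Delta}, sorts and their order, weakening, reflexivity
and symmetry: by the definitions. Transitivity of $\simeq$ uses the uniqueness
of restrictions.

\item \textsc{Prod}: an equation at a sort is an equality of values, so the
two products have the same value. It lies in $\U_{s_3}$ by
Lemma~\ref{lem:fun}(3) and, if $s_3\ne\Prop$, by inaccessibility.

\item \textsc{Lam}: for $a\in|A|$, let $g(a)\in|B|_{\gamma,a}$ lie below the
values of both bodies. Then $\lam(|A|,g)$ lies below both abstractions.

\item \textsc{App}: let $\lam(|A|,g)\in|\Pi x:A.B|$ lie below both functions,
and let $a\in|A|$ lie below both arguments. Then $g(a)$ lies below both
applications. By Lemma~\ref{lem:mono} and (K),
$|B[u/x]|_\gamma=|B|_{\gamma,a}$.

\item \textsc{Let} and \textsc{Zeta}: put $a=\sem t\res|A|$. Apply the
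induction hypothesis at $(\gamma,a)$, and then Lemma~\ref{lem:mono} and (K).

\item \textsc{Beta}: put $a=\sem u\res|A|$. The left-hand side is
$\sem t_{\gamma,a}\in\up|B|_{\gamma,a}$, and the right-hand side
$\sem t_{\gamma,\sem u}$ lies above it. The type is treated as in
\textsc{App}.

\item \textsc{Eta}: if $\lam(|A|,g)\bel\sem t$, then $g(a)\bel\sem t\cdot a$
for all $a\in|A|$. So $\lam(|A|,g)$ also lies below the expansion.

\item \textsc{Ind-WF}: (W1)--(W3) give (S1)--(S3), using the observation on
sequences made before Lemma~\ref{lem:elim}.

\item The types of $\D.d$ and $\D.c$: by Lemma~\ref{lem:small}, (S1)--(S3)
and $\mathcal F(X)=X$.

\item \textsc{Ind-Elim}: let $\vec\varphi$, $\vec p$ and $w$ be the
restrictions of the cases, the parameters and the eliminated term to their
types. They are the same on both sides. Then $E_{\vec\varphi}(\vec p,w)$ lies
below both eliminations. By Lemma~\ref{lem:elim} and the maximality of types,
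it lies in $\up|Q_d\,\vec a\,\vec m\,t|$.

\item \textsc{Iota}: the left-hand side lies above an element of the type, by
the previous case. By substitutivity, the right-hand side has the value
$E_{\sem{\vec f}}(\sem{\vec a},\con(c;\sem{\vec b}))$. This lies above the
left-hand side, by \eqref{eq:con} and monotonicity.

\item \textsc{Cum}, transitivity of $\sub$, and subtyping between equal types:
$|A|\subseteq\up|B|$ implies $\up|A|\subseteq\up|B|$, and equal types have the
same value.

\item \textsc{Cum-Prod}: an element $\lam(|A|,g)$ of the first product lies
above the element $\lam(|A|,\,a\mapsto g(a)\res|B'|_{\gamma,a})$ of the
second.

\item \textsc{Contra-Prod}, in the ordered model: by the premises, both
products denote types. Let $f\in|\Pi x:A.B|$ and $a'\in|A'|$. Then
$a'\in\up|A|$, so (A) gives
$f\cdot a'\in\up|B|_{\gamma,a'}\subseteq\up|B'|_{\gamma,a'}$. By
Lemma~\ref{lem:fun}(4), $f$ lies above
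$\lam(|A'|,\,a'\mapsto(f\cdot a')\res|B'|_{\gamma,a'})$.

\item \textsc{C-Ind}: by Lemma~\ref{lem:cind} and the induction hypotheses for
the premises of \textsc{Ind-leq}.

\item \textsc{Ind-Eq}: let $Z\subseteq\up Z'$ and $Z'\subseteq\up Z$. For
$a\in Z$ there are $b\in Z'$ and $a'\in Z$ with $a'\bel b\bel a$. By
Lemma~\ref{lem:order}, $a'=a$ and then $b=a$. By symmetry $Z=Z'$.

\item \textsc{Constr-Eq}: both values lie in $\up|\D'.d\,\vec a|$. By
\eqref{eq:con} they have a common upper bound, so their restrictions are
equal.\qedhere
\end{itemize}
\end{proof}

\subsection{The models and axioms of type theory}
By the \emph{classical axioms} we mean functional extensionality,
propositional extensionality and proof irrelevance, all stated with Leibniz
equality, together with $\Pi X:s.\,((X\to\bot)\to\bot)\to X$ for every sort
$s$. The last axiom gives excluded middle when $s=\Prop$, and a choice
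operator otherwise.

\begin{corollary}[Consistency]\label{cor:cons}
Assume that there are infinitely many inaccessible cardinals. If $\pi$ is $=$,
or if $\iota$ is $=$ or $+$, then $\pC(\pi,\iota)$ is consistent. It remains
so when contexts may also contain the classical axioms.
\end{corollary}
\begin{proof}
Each of these systems is contained in $\pC({=},{*})$ or in $\pC({-},{+})$.

In both models, $g\mapsto\lam(A,g)$ is a bijection from the full set-theoretic
product onto $\Pi(A,B)$. In particular, every subset of $|A|$ is given by a
predicate. So $a=_Ab$ is inhabited exactly when $a$ and $b$ have the same
restriction to $|A|$. Functional extensionality follows. Propositional
extensionality and proof irrelevance follow from the definition of
$\U_\Prop$. The type $(X\to\bot)\to\bot$ is inhabited exactly when $X$ is, so
the last axiom holds by the axiom of choice.

By Theorem~\ref{thm:sound}, a well-formed context of blocks, definitions and
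classical axioms therefore has an environment. But $|\Pi X:s.X|$ is empty,
because $\ty(\emptyset)\in\U_s$.
\end{proof}

\section{Term model and consistency of the systems without $\Prop$}
\label{sec:term}
It remains to show that the paradox needs $\Prop$. We treat $\pC({-},{*})$
without $\Prop$, which contains the other seven systems without $\Prop$. The
model is a realizability model in the style of \citet{All}, except that
equality is untyped conversion at every type. This section needs no
inaccessible cardinals.

\subsection{Erasure}
Let $\Lambda$ be the set of untyped $\lambda$-terms modulo $\beta\eta$, with
inert constants $\mathsf U_i$, $\mathsf{Pi}$ and $\mathsf I_{\sigma,d}$, where
$\sigma$ is a shape and $d$ is one of its inductive types. By the
Church--Rosser theorem \citep{Bare}, a constant or a variable applied to
arguments determines its head and its arguments.

The \emph{erasure} $t^\circ\in\Lambda$ keeps applications, drops the domains
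of abstractions, and unfolds definitions and local definitions. Further,
\begin{gather*}
\Type i^\circ=\mathsf U_i,\qquad
(\Pi x:A.B)^\circ=\mathsf{Pi}\,A^\circ\,(\lambda x.B^\circ),\\
(\D.d)^\circ=\mathsf I_{\sigma,d}\,\vec C,\qquad
(\D.c)^\circ=\lambda\vec p\,\vec x.\langle\bar c,\langle\vec x\rangle\rangle .
\end{gather*}
Here $\bar c$ is a Church numeral coding the name $c$, and the brackets are
Church tuples. The shape of $\D$ is $\sigma$. The list $\vec C$ consists of
the erased \emph{components} of $\D$: the non-recursive $U_j$ and the entries
of $\vec W_j$, $\vec q_j$, $\vec v_j$ and $\vec u_c$. Each is abstracted over
the parameters, non-recursive arguments and variables $\vec y$ in scope.
Parameter types, index types and sorts are omitted.

An elimination $\Elim(t;\D.d;\vec a;\vec Q)\{\vec f\}$ erases to
$\mathsf R_\D\,\vec f^\circ\,\vec a^\circ\,t^\circ$. The term $\mathsf R_\D$
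is obtained from a fixpoint combinator and case distinction on numerals, so
that
\[
\mathsf R_\D\,\vec f\,\vec p\,\langle\bar c,\langle\vec x\rangle\rangle
=f_c\,\vec p\,\vec x^*,
\]
where $\lambda\vec y.\,\mathsf R_\D\,\vec f\,\vec q_j^{\,\circ}\,(x_j\,\vec y)$
is inserted after each recursive $x_j$. Erasure commutes with substitution.

\begin{definition}
The relation $\le$ on $\Lambda$ is generated by the following rules, in which
$x$ and $\vec x$ are fresh variables.
\begin{itemize}
\item $M\le M$, and $\mathsf U_i\le\mathsf U_j$ for $i\le j$.
\item $\mathsf{Pi}\,A\,B\le\mathsf{Pi}\,A'\,B'$ if $A'\le A$ and
$B\,x\le B'\,x$.
\item $\mathsf I_{\sigma,d}\,\vec C\,\vec a\le
\mathsf I_{\sigma,d}\,\vec C'\,\vec a$ if $C\,\vec x\le C'\,\vec x$ for the
components $U_j$, $C'\,\vec x\le C\,\vec x$ for the entries of the $\vec W_j$,
and $C=C'$ for all other components. Here $\vec x$ lists the variables over
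which the component is abstracted.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:erase}
The relation $\le$ is a partial order. Substitution preserves it without
increasing the height of derivations. If $t\simeq t':A$ is derivable, then
$t^\circ=t'^\circ$. If $A\sub B$ is derivable, then $A^\circ\le B^\circ$.
\end{lemma}
\begin{proof}
The assertion on substitution follows by induction on derivations. For
transitivity and antisymmetry, use induction on the sum of the heights of the
two derivations. If one of them is an instance of reflexivity, there is
nothing to prove. Otherwise both end with the same rule, and the induction
hypothesis applies to the components.

The last two assertions are proved together, by induction on derivations. The
computation rules and \textsc{Constr-Eq} are equations of $\Lambda$. The rule
\textsc{Ind-Eq} follows from antisymmetry. For \textsc{C-Ind}, the premise
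(L3) and the non-recursive cases of (L2) give the required relations directly.
In a recursive case, (L2) gives
\[
(\Pi\vec y:\vec W_j.\,d_j\,\vec q_j\,\vec v_j)^\circ\le
(\Pi\vec y:\vec W'_j.\,d_j\,\vec q'_j\,\vec v'_j)^\circ .
\]
Inverting the rule for $\mathsf{Pi}$ compares the domains as required. The
conclusions are headed by the variable $d_j$, so they are related only if they
are equal. The remaining rules are immediate.
\end{proof}

\subsection{Modeling types}
By recursion on $i\le\omega$ we define a set $\T_i\subseteq\Lambda$, together
with an extension $|M|\subseteq\Lambda$ for each $M\in\T_i$. They are
generated in transfinite stages by the following clauses, whose hypotheses
refer to earlier stages.
\begin{itemize}
\item If $j<i$, then $\mathsf U_j\in\T_i$ and $|\mathsf U_j|=\T_j$.
\item If $A\in\T_i$ and $B\,a\in\T_i$ for all $a\in|A|$, then
$\mathsf{Pi}\,A\,B\in\T_i$. Its extension is the set of $f$ such that
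$f\,a\in|B\,a|$ for all $a\in|A|$.
\item Fix $\sigma$ and $\vec C$, and write $U_j$, $\vec W_j$ and so on for the
components in $\vec C$ applied to their arguments. Let $R$ be a set of pairs
$(d,\vec p)$. Suppose that the following holds for each pair in $R$ and each
constructor of $d$, whenever the preceding arguments are taken from the
extensions of their types: the non-recursive $U_j$ and the entries of the
$\vec W_j$ are in $\T_i$, and $(d_j,\vec q_j)\in R$.

Then $\mathsf I_{\sigma,d}\,\vec C\,\vec p\,\vec z\in\T_i$ for all
$(d,\vec p)\in R$ and all $\vec z$ of the right length. The extensions are the
least sets such that $\langle\bar c,\langle\vec x\rangle\rangle\in
|\mathsf I_{\sigma,d}\,\vec C\,\vec p\,\vec u_c|$ whenever $c$ constructs $d$,
each non-recursive $x_j$ is in $|U_j|$, and each recursive $x_j$ satisfies
$x_j\,\vec y\in|\mathsf I_{\sigma,d_j}\,\vec C\,\vec q_j\,\vec v_j|$ for all
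$\vec y\in|\vec W_j|$.
\end{itemize}
A term fits at most one clause and determines its constituents. In the last
clause, only the pairs reachable from $(d,\vec p)$ affect the extension. So,
by induction on stages, $|M|$ does not depend on $R$, on the stage or on $i$.
Also $\T_i\subseteq\T_j$ for $i\le j$. We call the elements of $\T_\omega$
\emph{codes}.

\begin{lemma}\label{lem:incl}
If $M\le M'$ and both are codes, then $|M|\subseteq|M'|$.
\end{lemma}
\begin{proof}
We use induction on the height of the derivation. Reflexivity and universes
are clear. For products, the induction hypothesis gives $|A'|\subseteq|A|$.
For $a\in|A'|$, both $B\,a$ and $B'\,a$ are then codes, so
$|B\,a|\subseteq|B'\,a|$.

For inductive types, fix $\vec C$ and $\vec C'$. We treat at once all
$d,\vec p,\vec z$ for which both sides are codes, by an inner induction on the
generation of an element $\langle\bar c,\langle\vec x\rangle\rangle$ of the
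left-hand side. Going from left to right, each non-recursive $U_j$ and $U'_j$
is a code, and $x_j\in|U_j|\subseteq|U'_j|$ by the outer hypothesis. At a
recursive position, the same argument shows that each $\vec y\in|\vec W'_j|$
is in $|\vec W_j|$. The pair $(d_j,\vec q_j)$ therefore gives codes on both
sides, and the inner hypothesis applies to $x_j\,\vec y$. The terms
$\vec q_j$, $\vec v_j$ and $\vec u_c$ are the same on both sides, so the
element belongs to the right-hand side.
\end{proof}

\begin{theorem}[Consistency without $\Prop$]\label{thm:pred}
Without the sort $\Prop$, and without axioms, all eight systems
$\pC(\pi,\iota)$ are consistent.
\end{theorem}
\begin{proof}
Let $\rho$ be a substitution of elements of $\Lambda$ for variables. Say that
$t:A$, or $t\simeq t':A$, holds at $\rho$ if $A^\circ\rho$ is a code and
$t^\circ\rho\in|A^\circ\rho|$. Say that $A\sub B$ holds if $A^\circ\rho$ and
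$B^\circ\rho$ are codes. Say that $\rho$ satisfies $\Gamma$ if the typing of
each declared variable holds at $\rho$, and (W1)--(W3) hold for each block at
all extensions of $\rho$ to their contexts. We show by induction that
derivable judgements hold at all substitutions that satisfy their contexts.

The rules for variables, sorts, products, abstractions, applications and local
definitions follow directly from the first two clauses. The rule \textsc{Cum}
follows from Lemmas~\ref{lem:erase} and~\ref{lem:incl}.

For the type of $\D.d$, let $R$ consist of the pairs $(d',\vec p)$ such that
$s_{d'}$ is at most $s_d$ and $\vec p$ is in the extension of $\vec P$. By
(W2) and (W3), $R$ satisfies the third clause at the level of $s_d$. The type
of $\D.c$ is then given by the closure condition on extensions.

For \textsc{Ind-Elim}, we show
\[
\mathsf R_\D\,\vec f\,\vec p\,w\in|Q_d\,\vec p\,\vec z\,w|
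\]
for all $(\vec p,\vec z)$ in the extension of $\vec P,\vec V_d$ and all
$w\in|\D.d\,\vec p\,\vec z|$, leaving erasure and $\rho$ implicit. We use
induction on the generation of $w$. By (W3), the induction hypothesis applies
to every recursive call. So the inserted arguments lie in the types required
by $\xi_c$, and the equation for $\mathsf R_\D$ gives the claim.

By Lemma~\ref{lem:erase}, the two sides of an equation have the same erasure.
It thus suffices to check one side. In each rule, one side is covered by a
premise, by the context, or by one of the cases above.

For the subtyping rules we need only check that both sides are codes. For
\textsc{Contra-Prod} this uses the premise $x:A\vdash B:s$. For \textsc{C-Ind}
it uses the typing of $\vec a$ and the case of $\D.d$. The other rules are
immediate.

It follows that every substitution satisfies a well-formed context of blocks
and definitions. But $(\Pi X:\Type i.X)^\circ$ has an empty extension, because
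a shape without constructors gives an empty code in $\T_0$.
\end{proof}

\begin{example}
Theorem~\ref{thm:pred} does not extend to functional extensionality, stated
with an inductive identity type $\mathit{Id}$. Let $\mathit{Tree}:\Type1$ have
the constructor $\mathit{sup}:\Pi X:\Type0.\,(X\to\mathit{Tree})\to
\mathit{Tree}$. For $i=0,1$, let $K_i:\Type2$ have one constructor, with the
same names in both blocks and with arguments
\[
X:\Type i,\quad f:X\to\mathit{Tree},\quad g:\mathit{Tree}\to X,\quad
\Pi t.\,\mathit{Id}\,(f\,(g\,t))\,t .
\]
Then $K_0\sub K_1$, and $K_1$ is inhabited, with $X=\mathit{Tree}$. The type
$K_0$ is provably empty by the paradox of trees \citep{Coq92}: the tree
$\mathit{sup}\,X\,f$ would be an immediate subtree of itself, which induction
on trees rules out.

Now \textsc{Contra-Prod} gives
$(K_1\to\mathit{bool})\sub(K_0\to\mathit{bool})$. By extensionality, the two
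constant functions on $K_1$ are identical in the supertype. If $\iota$ is $-$
or $*$, then by \eqref{eq:eqsub} they are identical in the subtype. Applying
them to an element of $K_1$ identifies $\mathit{true}$ with $\mathit{false}$.
\end{example}

\paragraph{Scope}
Like the model of \citet{TS}, our models say nothing about normalization or
decidability of type checking. They do not cover inductive types in $\Prop$.

\end{document}
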